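# Recovery from Lookahead Pathology in Wide Critical Win-Loss Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Ramanujan argued that UCT with a perfect heuristic decays to random guessing in critical win-loss games of critical rate 1 when its exploration constant $c$ and budget $N$ satisfy $c\ge\sqrt{N^3/(2\log N)}$. They asked for a tighter bound. For games of unbounded depth and any sufficiently large fixed branching factor $b$, we show that the best possible bound has order $\sqrt{N/\log N}$. Above a constant multiple of this quantity, accuracy tends to $1/b$, provided that $N$ is not close to the size of a complete tree. The lower bound holds because the pathology can reverse. For an unbounded set of constants $c$, accuracy falls from $1$ to chance, and a further constant factor in the budget restores it to at least $1-1/b$. For every fixed $c>0$, the same mechanism makes UCT correct at all budgets from $4b^3$ to $\exp(\Omega(b^2/c^2))$, with probability tending to one as $b\to\infty$.

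## 1 Introduction

UCT (Kocsis and Szepesvári 2006) is the standard form of Monte-Carlo Tree Search. Its convergence theory concerns searches that eventually reach the end of the game, and the wait can be enormous (Coquelin and Munos 2007; Orseau and Munos 2024). Much less is known about games so deep that the search sees only heuristic evaluations.

Nguyen and Ramanujan (2024) found that in such games UCT can exhibit *lookahead pathology*, meaning that more search gives worse decisions. Their theorem concerns critical win-loss games in which a winning position has exactly one winning move. They show that $c\ge\sqrt{N^3/(2\log N)}$ makes the search breadth-first, and argue that it then decays to guessing even with exact evaluations. Their experiments show pathology at much smaller $c$, and they leave tighter bounds open. We know of no later improvement. Our question is therefore: *how little exploration is enough to guarantee this decay?*

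We lower their bound by a factor of order $N$, for budgets that end well inside a level of the tree. We then prove that for large fixed $b$ the new order cannot be improved. Just below it, UCT can stop sharing its visits and commit to one move. The averages of the moves were previously dominated by noise, yet the commitment goes to the winning move with high probability.

## 2 Background

### 2.1 Monte-Carlo Tree Search

Each iteration of UCT descends from the root, adds one node to the search tree, and averages that node's evaluation into its ancestors. The *count* of a node is the size of its subtree in the search tree. The budget $N$ is the count of the root.

At a node of count $n$, unvisited children are tried first. After that, UCT selects the child $i$ of largest *index*
$$I_i=Q_i+\frac{\kappa(n)}{\sqrt{n_i}},\qquad \kappa(n)=c\sqrt{\log n}.$$
Here $n_i$ is the child's count and $Q_i$ is its average reward for the player who is choosing. UCT finally recommends the root's child of largest $Q_i$. As in Nguyen and Ramanujan's proof, rewards lie in $[0,1]$.

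### 2.2 Lookahead Pathology

Pathology was first studied for Minimax (Beal 1980; Nau 1982; Pearl 1983). It has long been known that backed-up values swing with the parity of the search depth, and Levene and Fenner (2023) study a related oscillation of decisions. This *odd-even effect* drives our lower bound.

We use two other familiar ideas. UCT can neglect a child for a very long time (Coquelin and Munos 2007). An index policy is governed by the running minima of its indices, as in Weber's (1992) proof of the Gittins theorem.

## 3 Critical Win-Loss Games

### 3.1 Game Tree Model

**Throughout, the critical rate is $\gamma=1$, the heuristic is perfect, and the tree is infinite and $b$-ary.** The results also apply to finite games too deep for the search to reach a terminal node.

Put $x_v=1$ if the player to move at $v$ loses (a *forced node*), and $x_v=0$ otherwise (a *choice node*). The condition $\gamma=1$ says that
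$$x_v+\sum_{i\text{ child of }v}x_i=1. \tag{1}$$
These are the "reluctant" inputs from the study of randomized game-tree evaluation (Saks and Wigderson 1986).

The root is a choice node, and the optimal move leads to its forced child $f$. The *accuracy* $\delta_N$ is the probability that UCT recommends $f$. Clearly $\delta_{b+1}=1$.

The model places each forced child uniformly at random. Equivalently, we fix the labelled tree and give every node an independent uniform *move order*. UCT uses this order to try unvisited children and to break ties.

There is a simple coupling between the two kinds of node. Take an infinite downward path from $v$ on which the labels alternate, and reverse those labels, keeping all move orders. Equation (1) still holds in the subtree of $v$. We call this *flipping a path*.

### 3.2 Reward Curves

Let $S_v(n)$ be the total reward of the first $n$ nodes added in the subtree of $v$, for the player who moved into $v$. A node $u$ contributes $x_u$ at even depth below $v$, and $1-x_u$ at odd depth. The *curve* $S_v$ depends only on the subtree of $v$, has increments in $\{0,1\}$, and satisfies
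$$S_v(n)=x_v+\sum_i\bigl(n_i-S_i(n_i)\bigr),\qquad n=1+\sum_i n_i. \tag{2}$$
For a given $\kappa$, write $I_v(y)=S_v(y)/y+\kappa/\sqrt y$.

A complete tree of depth $j$ has $M_j=1+b+\dots+b^j$ nodes. By induction from (1) and (2), its total reward is exactly
$$A_j+(j+1)x_v, \tag{3}$$
where $A_0=0$ and $A_{j+1}=b(M_j-A_j)-(j+1)$.

So breadth-first search is *always correct* at the budgets $N=M_j$ with $j\ge1$. Any theorem about decay to guessing, including the original one, must exclude some budgets. We write $N=M_j+tb^{j+1}$ with $0\le t<1$, and call $t$ the *phase* of $N$.

## 4 Results

### 4.1 Theoretical Analysis

We state the results and sketch their proofs. Complete proofs are in the appendices.

**Theorem 1 (decay).** *For every $b\ge2$ there is an open set $G_b\subset(0,1)$ that contains $1/b,\dots,(b-1)/b$ and, when $b\ge21$, the interval $(10/b,\,1-10/b)$, with the following property. For each compact $F\subset G_b$ there is a $C$ such that $\delta_N\to1/b$ as $N\to\infty$ through budgets with phase in $F$, uniformly over*
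$$c\ge C\sqrt{N/\log N}.$$

Flipping a path changes a reward total by only $O_b(\log N)$. In the middle of a level, the random move orders create much larger fluctuations, which hide this difference (Appendix B).

Our main result is the matching lower bound.

**Theorem 2 (recovery).** *For every $K>2$ there are $b_0$ and $C'$ such that the following holds for each fixed $b\ge b_0$. There is an unbounded set of constants $c$ for which, with probability at least $1-1/b$, UCT recommends the optimal move at every budget $N$ with*
$$C'b\,c^2\log c\le N\le c^K.$$

**Corollary.** *For every sufficiently large fixed $b$, and every $F$ with nonempty interior, Theorem 1 becomes false if $C\sqrt{N/\log N}$ is replaced by any function that is $o(\sqrt{N/\log N})$.*

*Proof.* Take $K=3$. The range in Theorem 2 contains a budget $N=\Theta_b(c^2\log c)$ with phase in $F$. There $c=\Theta_b(\sqrt{N/\log N})$ and $\delta_N\ge1-1/b$. ∎

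Most nodes are choice nodes, so a move's average falls while an even level below it is filled and rises during the next level. Once the bonus is small enough, the index has a trough at the end of an even level. The move with the highest trough gets through first and then takes almost all the visits.

The trough occurs at an almost complete tree, where (3) removes most of the noise. At depth $h$ we show that the winning move has an advantage of order $h$, against fluctuations of size $O(hb^{-1/4})$ (Appendices C and D).

The mechanism does not need $c$ to be large.

**Theorem 3 (fixed exploration).** *Fix $c>0$. With probability tending to $1$ as $b\to\infty$, UCT recommends the optimal move at every budget $N$ with*
$$4b^3\le N\le\exp\bigl(b^2/(150c)^2\bigr).$$

Here the trough is at depth two. The winning move has reward $2b+1$ there, while every other move has at most $2b$ (Appendix E).

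### 4.2 Discussion

For large $c$ in Theorem 2, one algorithm on one family of games passes through three regimes. Its accuracy is $1$ at $N=b+1$. It is $1/b+o(1)$ at some budgets of order $c^2\log c$, by Theorem 1. It is at least $1-1/b$ a constant factor later.

Thus, although the densities of winning nodes below different moves converge, UCT need not fail. Its selection rule can make the decisive comparison just when the small difference between them is visible.

The lower bound concerns decay to guessing, and does not assert accuracy exactly $1$. Our $b_0$ is very large, and Theorem 2 uses a particular sequence of constants $c$. We make no claim about noisy heuristics, other critical rates, or budgets beyond the stated ranges.

### 4.3 Broader Impacts

Nguyen and Ramanujan recommend plotting accuracy against budget before deploying UCT. Our results show that such plots can be unsafe to extrapolate: even a fall all the way to chance may be followed by a recovery.

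## 5 Conclusions

For critical rate 1, a perfect heuristic and large fixed $b$, the exploration that guarantees decay to guessing at mid-level budgets has order $\sqrt{N/\log N}$. It remains open whether recovery occurs for small $b$, whether it survives evaluation noise, and whether Theorem 1 holds at every phase in $(0,1)$.

# Supplementary Material

Constants in $O(\cdot)$ never depend on $b$. Those in $O_b(\cdot)$ may.

## A On the Allocation of Visits

Define
$$s(n)=\tfrac12\kappa(n)\sqrt{b/n},$$
which decreases for $n\ge3$. One extra visit lowers a child's bonus by about as much as $s(n)$ lost rewards lower its average. Let $s_*$ be a sufficiently large absolute constant.

**Lemma 1.** *Let $v$ have count $n\ge b+1$. Put $m=n/b$, and suppose $s=s(n)\ge s_*$. For all children $i,l$:*

*(a) $n_l\ge(1-1/s)(n_i-1)$. Hence $n_i=m+O(1+m/s)$.*

*(b) If $n_l\le y<n_i$, then $n_i-n_l\le1+(3/s)\bigl(S_i(y)-S_l(y)\bigr)^+$.*

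*(c) If $m\ge s_*$, then $|I_i-I_l|\le3s/m$.*

*(d) Let $m\ge s_*$. Replace one child's curve $S_1$ by $S_1'$, and possibly change the label and move order of $v$. With $\Delta=S_1'(n_1)-S_1(n_1)$,*
$$\sum_i|n_i'-n_i|=O(b+|\Delta|/s),\qquad S_v'(n)-S_v(n)=-\Delta+O(b+|\Delta|/s).$$

*Proof.* (a) Assume $n_i\ge2$, and let $n^-$ be the count of $v$ when $i$ was last selected. The least visited child then had a count $y\le\min(n_l,n^-/b)$. Since averages lie in $[0,1]$,
$$1\ge\kappa(n^-)\bigl(y^{-1/2}-(n_i-1)^{-1/2}\bigr)\ge2s\Bigl(1-\sqrt{y/(n_i-1)}\Bigr).$$
This gives (a).

Part (b) is trivial unless $n_i-n_l\ge2$, in which case (a) gives $m\ge s-1$. So in the remaining parts $\eta=1/s+1/m$ is small. By (a), ever since the last selection of any given child, all children have had counts $m(1+O(\eta))$. A visit changes an average by $O(1/m)$. Hence, for counts and values of $\kappa$ in this range, every curve satisfies
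$$s/(2m)\le I(y)-I(y+1)\le2s/m. \tag{4}$$

(b) With $\kappa=\kappa(n^-)$, the selection of $i$ and (4) give $I_i(n_i-1)\ge I_l(n_l)$. Move both arguments to $y$ using (4):
$$\frac{S_i(y)-S_l(y)}{y}\ge(n_i-1-n_l)\frac{s}{2m}.$$
Since $y\ge2m/3$, (b) follows.

(c) Let $i$ have the lowest index, and consider the $\ell$ visits to $v$ beginning with its last selection. Subtract $\kappa/\sqrt m$ from all indices, with $m$ held fixed. The growth of $\kappa$ then moves each index by $O(\eta s/n)$ per visit.

Child $i$ starts this period on top and loses at most $2s/m$ by being selected. Every other child loses at least $s/(2m)$ per selection, so it is selected at most $5+O(\eta\ell/b)$ times. Summing gives $\ell\le10b$. The final spread is therefore at most $2s/m+O(\eta s/m)$.

(d) Put $d_i=n_i'-n_i$. By (c), there is a $\Lambda$ with $I_i'-I_i=\Lambda+O(s/m)$ for all $i$. By (4), there are $\alpha_i\in[s/(2m),2s/m]$ with
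$$d_i=\bigl(\mathbf 1_{i=1}\Delta/n_1-\Lambda\bigr)/\alpha_i+O(1).$$
As $\sum d_i=0$, we get $|\Lambda|\sum1/\alpha_i=O(b+|\Delta|/s)$. This proves the first claim, and (2) gives the second. ∎

**Lemma 2.** *There is an $n_*=n_*(b)$ such that the following holds when $c$ is large in terms of $b$. Let $v$ have count $n\geq b+1$ with $s(n)\ge s_*$, and let $u$ lie $k$ levels below $v$. Then*
$$n_u=\bigl(1+O(1/s(n))\bigr)nb^{-k}+O(1).$$
*Suppose $n_u\ge n_*$, and a second game differs only in the subtree of $u$ and in labels on the path to $u$. Then, for some $\rho\in[1/2,2]$,*
$$S_v'(n)-S_v(n)=(-1)^k\rho\,\bigl(S_u'(n_u)-S_u(n_u)\bigr)+O(bk).$$

*Proof.* While counts exceed a suitable $n_*$, Lemma 1(a) shows that each step down divides the count by a factor between $1.9$ and $2b$. It therefore multiplies $s$ by at least $1.3$. The sum of $1/s$ over these steps is $O(1/s(n))$. At smaller counts, each child has a $1/b$ share of its parent's count up to $O(1)$, because $c$ is large. Now iterate Lemma 1(a) and 1(d), respectively. ∎

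Let $\|Y\|_*$ be the least $\sigma$ such that $\mathbb Ee^{\tau(Y-\mathbb EY)}\le e^{\tau^2\sigma^2/2}$ for all real $\tau$. We use these standard sub-Gaussian facts (see Boucheron, Lugosi, and Massart 2013):

- $\|\cdot\|_*$ satisfies the triangle inequality, and its square is subadditive over independent summands.
- $\|Y\|_*\le a$ if $Y$ is always within $a$ of a constant.
- $\|Y-\mathbb EY\|_p=O(\|Y\|_*)$ for fixed $p$.

Call $v$ *regular* on a range of counts if there are deterministic integers $a_i$ such that, on this range,
$$n_i=\nu_i(n)+O(1),\qquad \nu_i(n)=\lfloor(n-1)/b\rfloor+a_i.$$
Then (2) gives
$$S_v(n)=x_v+n-1-\sum_iS_i(\nu_i(n))+O(b). \tag{5}$$
The summands are independent, and the error depends only on the subtree of $v$.

**Lemma 3.** *Let $L=|n-n'|$ satisfy $b^p<L\le b^{p+1}$. If (5) can be iterated for $p$ levels from both $n$ and $n'$, then $\|S_v(n)-S_v(n')\|_*=O(\sqrt{bL})$. This bound also holds trivially for $L\le1$.*

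*Proof.* Iteration leaves $b^p$ independent increments, each at most $\lceil L/b^p\rceil$ in absolute value. At each depth $q<p$ it creates $b^q$ independent errors of size $O(b)$. The norm is thus at most
$$2Lb^{-p/2}+\sum_{q<p}O(b^{1+q/2})=O(\sqrt{bL}).\qquad∎$$

## B Deriving the Upper Bound

If $s(n)>\max(n,s_*)$, Lemma 1(a) shows that sibling counts differ by at most one up to count $n$. Each node then visits its children in rounds, in order of decreasing reward total. This *breadth-first process* does not depend on $c$, and all its nodes are regular with $a_i=0$.

**Lemma 4.** *There is an open set $G_b$, containing the phases listed in Theorem 1, with the following property. In the breadth-first process, as $n\to\infty$ with phase in a compact subset of $G_b$, the probability that $S_v(n)$ lies in any given interval of length $o(\sqrt n)$ tends to zero.*

*Proof.* Let $\sigma(n)$ be the smaller standard deviation of $S_v(n)$ over the two labels of $v$. Let $G_b$ consist of the phases in $(0,1)$ that have a neighbourhood on which $\liminf\sigma(n)/\sqrt n>0$.

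*The phases $r/b$.* At $n=M_j+rb^j$, every node of depth $j$ has exactly $r$ children in the search tree. Up to a sign and a constant, $S_v(n)$ is binomial with success probability $r/b$ and at least $(b-1)b^{j-1}$ trials. So $\sigma(n)=\Omega_b(\sqrt n)$. Lemma 3 extends this to nearby phases.

*The interval.* Let $b\ge21$ and $10/b<t<1-10/b$. Put $r=\lfloor tb\rfloor$. At count $M_1+\lfloor tb^2\rfloor$, each child of $v$ has $r$ or $r+1$ children in the search tree.

Up to a constant, the reward is then the sum of two terms. The first $r$ positions contribute a $\mathrm{Bin}(b',r/b)$ variable with $b'\ge b-1$, whose variance exceeds $4.98$. Position $r+1$ contributes a nonnegative term bounded by a $\mathrm{Bin}(b',1/b)$ variable, so its second moment is at most $2$. Hence $\sigma\ge\sqrt{4.98}-\sqrt2>0.8$ at this count.

In general, if $n=1+bm+r'$ with $0\le r'<b$, then
$$S_v(n)=x_v+n-1-\sum_iS_i(m)-T,$$
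where $T$ is the sum of the next rewards of the $r'$ leading children. Changing one child's curve changes $T$ by at most $1$. Given the move order at $v$, the Efron–Stein inequality therefore gives $\operatorname{Var}T\le b/4$. Thus $\sigma(n)\ge\sqrt b\,(\sigma(m)-1/2)$, which implies
$$\sigma(n)-0.7\ge\sqrt b\,\bigl(\sigma(m)-0.7\bigr).$$
Iterating gives $\sigma(M_j+tb^{j+1})\ge0.1\,b^{(j-1)/2}$, so the interval lies in $G_b$.

*Short intervals.* For $n=M_j+y$, put $k=\lceil3j/4\rceil$ and $n_0=M_j+b^k\lfloor y/b^k\rfloor$. By Lemma 3, $S_v(n)-S_v(n_0)$ has standard deviation $O_b(n^{3/8})$. At count $n_0$, all nodes of depth $k$ have the same deterministic count. So $S_v(n_0)$ is a constant plus a sum of independent terms of size $O_b(n^{1/4})$, with variance at least a constant times $n$. By the Lindeberg central limit theorem, $S_v(n)$ is asymptotically normal on a scale of at least order $\sqrt n$. ∎

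**Proof of Theorem 1.** For large $C$ we have $s(N)\ge C\sqrt b/2\ge s_*$. Flip a path from the root through $f$. All children of the root become choice nodes, so by symmetry $f$ is recommended with probability $1/b$ in the new game.

Apply Lemma 2 down to the last path node of count at least $n_*$, whose count is $O_b(1)$. Together with Lemma 1(d), it shows that the flip changes each $Q_i$ at the root by $O_b(\log N/N)$. It suffices to show that, for each pair $i\ne l$, a *near tie* $|Q_i-Q_l|=O_b(\log N/N)$ has probability $o(1)$.

Fix a descendant $u$ of $i$ at depth $\lfloor\frac34\log_bN\rfloor$ below the root. By Lemma 2, its count is $\Theta_b(N^{1/4})$, so the search below it is breadth-first. The phase of that count is within $O(1/C)+o(1)$ of the phase of $N$. For large $C$, it lies in a fixed compact subset of $G_b$.

Condition on all move orders outside the subtree of $u$. If some realization of that subtree gives a near tie, fix one, with its counts $n_i$ and $n_u$. For any other such realization, put $\Delta=S_i'(n_i)-S_i(n_i)$. Lemma 1(d) gives
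$$(Q_i'-Q_l')-(Q_i-Q_l)=\frac{\Delta+O(b+|\Delta|/s(N))}{n_i}.$$
So $\Delta=O_b(\log N)$, and Lemma 2 gives $S_u'(n_u)-S_u(n_u)=O_b(\log N)$. A near tie thus confines the curve of $u$, at one fixed count, to one interval of length $O_b(\log N)$. Lemma 4 completes the proof. ∎

## C On Committing to a Move

Both lemmas in this section are deterministic.

**Lemma 5.** *Let $b\ge1000$ and $M\ge b^2$. Suppose that every possible curve has $S(M)\le3M/b$, and that*
$$\kappa(M)\ge3\sqrt M/b,\qquad\kappa(N^*)\le\sqrt M/150.$$
*Suppose each child $i\ne f$ of the root has a count $m_i\in[M/2,2M]$ with $S_i(m_i)\le3M/b$ and*
$$I_f(y)>I_i(m_i)\quad\text{for all }1\le y\le6M\text{ and }\kappa\in[\kappa(M/2),\kappa(3bM)]. \tag{6}$$
*Then UCT recommends $f$ at every budget in $[3bM,N^*]$.*

*Proof.* Consider any node at the first time it selects a child of count $M$. Let $\lambda=\kappa/\sqrt M\ge3/b$ at that time. The selected index is at most $2\lambda$, so every child has index at most $2\lambda$ and hence count at least $M/4$.

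Updating the largest index cannot raise the second largest. From then on, the second largest therefore rises only through $\kappa$, by at most $2/\sqrt M$ times the rise in $\kappa$. Up to count $N^*$ it is at most
$$2\kappa(N^*)/\sqrt M\le1/75. \tag{7}$$

We now prove by induction on $n$ that every curve satisfies
$$S_v(n)\ge n/60\qquad(6M\le n\le N^*). \tag{8}$$
By (7) and the induction hypothesis, a node of count at most $n$ has at most one child of count $6M$ or more.

If no child of $v$ has count above $M$, then (2) gives $S_v(n)\ge n-1-3M\ge n/60$. Otherwise all children have count at least $M/4$. Let $w$ be the most visited child of $v$, and $g$ the most visited child of $w$. Then
$$n_g-6M\ge n-12bM.$$
Since $y-S(y)$ is nondecreasing, the children other than $w$ contribute at least $(b-1)(M/4-3M/b)\ge bM/5$ to (2). The child $w$ contributes
$$n_w-S_w(n_w)\ge S_g(n_g)\ge(n_g-6M)/60.$$
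The total is at least $bM/5+(n-12bM)/60=n/60$, proving (8).

Suppose the root selects some $i\ne f$ at count $m_i$ before budget $N^*$, and take the first such time. If $n_f\le6M$, the root's count lies in $[M/2,3bM]$, contradicting (6). If $n_f>6M$, then
$$I_f\ge1/60>6/b+\sqrt2/150\ge I_i(m_i),$$
again a contradiction.

So $n_i\le m_i$ throughout. At budgets $N\ge3bM$ we have $n_f\ge6M$, and hence $Q_f\ge1/60$. Every other child has count at least $M/4$, so $Q_i\le12/b<1/60$. ∎

**Lemma 6.** *Let $b\ge12$, $S(M)\le3M/b$ and $\lambda=\kappa/\sqrt M\le1/4$. Then:*

- *$I(M-z)\ge I(M)$ if $0\le z<M$ and $S(M)-S(M-z)\le\lambda z/2$.*
- *$I(M+z)\ge I(M)$ if $z\geq0$ and $S(M+z)-S(M)\ge z/2$.*

*Proof.* In the first case, the bonus rises by at least $\lambda z/(2M)$ and the average falls by at most that much. In the second, $(M+z)\bigl(I(M+z)-I(M)\bigr)\ge z/2-3z/b-\lambda z\ge0$. ∎

## D Deriving the Lower Bound

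We prove Theorem 2 by verifying the hypotheses of Lemma 5. Constants may now depend on $K$. We fix $b$ large and then let an integer $k$ tend to infinity.

Put $\beta=1/(200\sqrt K)$. Let $h$ be the largest even integer at most $\beta b^{(k+1)/2}/10$, and set
$$M=M_h,\qquad c=\beta\sqrt{M/\log M},\qquad N^*=c^K,\qquad j_0=h-k.$$
The two conditions on $\kappa$ in Lemma 5 hold. Also $3bM=O(bc^2\log c)$ and $b^k=\Theta(h^2/b)$. With $s_j=s(M_{j+1})$,
$$s_j=(1+o(1))\tfrac\beta2\,b^{(h-j)/2}\quad(j_0-1\le j<h),\qquad s_j\ge4h\quad(j<j_0).$$
In particular $\sum_{j<h}1/s_j=O(1)$. For large $b$, Lemmas 1 and 2 apply at all counts up to $6M$.

Fix a child $v$ of the root. Say that a node $h-j$ levels below $v$ has *height* $j$. If its count is $M_j+z$, call $z$ its *offset*. The offsets of the children of a visited node sum to that node's offset.

### Step 1: The tree is almost complete at count $M$

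Let $e_j$ be the largest possible number of nodes deeper than $j$ in a search tree of size $M_j$. By (3),
$$|S_u(M_j)-A_j-(j+1)x_u|\le e_j. \tag{9}$$
At a node of count $M_{j+1}$, a child with positive offset $z_i$ has a sibling with negative offset. Lemma 1(b), with $y=M_j$, gives $z_i\le(3/s_j)\bigl((j+1)x_i+2e_j\bigr)$. At most one child is forced, so
$$e_{j+1}\le b(1+6/s_j)e_j+3(j+1)/s_j.$$
The $e_j$ are integers and $e_0=0$. Hence $e_j=0$ for $j\le j_0$. Iterating further gives $b^{h-j}e_j=O(hb^{k/2-1})=O(h^2b^{-3/2})$.

Choose a constant $R\ge1$, depending only on $K$, such that $W=\lceil Rh^2b^{-3/2}\rceil$ satisfies
$$b^{h-j}e_j\le\beta W/10\qquad(j\le h). \tag{10}$$

Next suppose $v$ has absolute offset at most $r$, where $W\le r\le M/2$. By Lemma 2, a descendant of height $j+1\ge2$ has $s\ge s_j/2$. Let $z$ be its offset and $Z$ the largest absolute offset of its children. Lemma 1(b) and (9) give
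$$Z\le|z|/b+1+O\bigl((h+e_j+Z)/s_j\bigr). \tag{11}$$
Iterate (11), using (10) and $\sum1/s_j=O(1)$. Every node of height $j\ge1$ then has offset
$$O\bigl(1+rb^{j-h}+hb^{(j-h)/2}\bigr). \tag{12}$$

### Step 2: The winning move has the higher expected trough

Put $\theta=A_h/M+\beta/2$ and
$$X_v=\min_{|z|\le W}\bigl(S_v(M+z)-\theta z\bigr).$$
For $\kappa$ in the range of (6), we have $\kappa/\sqrt M=\beta+O(1/h)$. Since $M$ is exponential in $h$, a first-order expansion gives
$$M\,I_v(M+z)=\kappa\sqrt M+S_v(M+z)-\theta z+O(hb^{-3/2})\qquad(|z|\le W). \tag{13}$$

Let $v$ be a choice node and flip a path from it. Let $u$ be the path node of height $j_0$. When $v$ has offset $|z|\le W$, the offset of $u$ is $O(\sqrt b)$ by (12). Since $e_{j_0}=0$,
$$S_u'(n_u)-S_u(n_u)=(-1)^k(j_0+1)+O(\sqrt b).$$
As $k=O(\log h)$, Lemma 2 gives $S_v'(M+z)-S_v(M+z)\ge h/3$ throughout the window. Therefore
$$\mathbb EX_f\ge\mathbb EX_i+h/3\qquad(i\ne f). \tag{14}$$

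### Step 3: The troughs are concentrated

Put $j_1=j_0+\lfloor k/4\rfloor$ and $B=b^{j_1-j_0}=\Theta_b(\sqrt h)$. Call the subtrees rooted at height $j_1$ *blocks*. There are $b^k/B$ of them below $v$. By (12), while $v$ has offset in $[-W,W]$, every block root has offset in $[-L,L]$, for some $L=O(B/\sqrt b)$.

We claim that each block root $u$ satisfies
$$\Bigl\|\max_{|z|\le L}\bigl|S_u(M_{j_1}+z)-\mathbb ES_u(M_{j_1}+z)\bigr|\Bigr\|_{12}=O\bigl(b^{1/4}\sqrt B\bigr). \tag{15}$$

*Regularity.* For $j_0\le j<j_1$ we have $s_j=\Omega_b(h^{3/4})$ and $e_j=O_b(\sqrt h)$. Consider a node of height $j+1$ with offset $|z|\le h^{2/3}$. By (11), its children also have $|z_i|\le h^{2/3}$. By (9), up to a term common to all children,
$$M_jI_i=(j+1)x_i-s_jz_i+O(h^{2/3}).$$
These quantities differ by $O(s_j)$, by Lemma 1(c). So
$$z_i=z/b+(j+1)(x_i-\bar x)/s_j+O(1),$$
where $\bar x\le1/b$ is the mean label of the children. The node is therefore regular on this range, with $a_i$ the nearest integer to $(j+1)(x_i-\bar x)/s_j$. As $a_i=O_b(h^{1/4})$, iterating (5) stays within the range.

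*Increments.* Since $2L\le B$, Lemma 3 applies to any two offsets in $[-L,L]$. At dyadic scale $L2^{-q}$ there are $O(2^q)$ centred increments. Their maximum has $12$-norm $O(2^{q/12}\sqrt{bL2^{-q}})$. Summing over $q$ bounds the largest centred increment from $z=0$ by $O(\sqrt{bL})=O(b^{1/4}\sqrt B)$ in this norm.

*The value at $z=0$.* Iterate (5) down to height $j_0+1$. Since $h/s_j=O(b^{(j-j_0+1)/2})$, the resulting deterministic offsets at height $j_0+2$ are $O(b^{3/2})$. At height $j_0+1$ they are therefore $O(b)$ for forced nodes and $O(\sqrt b)$ for choice nodes.

There are $B/b$ nodes at this height, of which at most $B/b^2$ are forced. Also $e_{j_0+1}=O(\sqrt b)$. By (9), the squared $*$-norms of their terms sum to $O(B)$. The errors in (5) arise at heights $j_0+2$ and above, and contribute $O(b\sqrt{B/b^2})$ to the norm. Thus $\|S_u(M_{j_1})\|_*=O(\sqrt B)$, which proves (15).

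*Combining the blocks.* If $X$ is a function of independent inputs and $X^{(a)}$ results from resampling input $a$, Burkholder's (1973) inequality implies
$$\|X-\mathbb EX\|_{12}^2=O\Bigl(\sum_a\|X-X^{(a)}\|_{12}^2\Bigr).$$
The inputs of $X_v$ are the blocks and the move orders above them, at most $2b^k/B$ in all. Resampling a block changes $X_v$ by $O(b^{1/4}\sqrt B+bk)$ in $12$-norm, by Lemma 2 and (15). Resampling a move order changes it by $O(bk)$, by Lemmas 1(d) and 2. Since $bk=o(\sqrt B)$,
$$\|X_v-\mathbb EX_v\|_{12}=O(b^{1/4}b^{k/2})=O(hb^{-1/4}).$$
By Markov's inequality, a deviation above $h/12$ has probability $O(b^{-3})$. With (14) and a union bound,
$$\Pr\bigl(X_f\ge X_i+h/6\text{ for all }i\ne f\bigr)\ge1-O(b^{-2}). \tag{16}$$

### Step 4: The winning move has no lower trough elsewhere

Take $v=f$. We show that, with probability $1-o(1)$,
$$S_f(M+z)-S_f(M)\ge z/2\qquad(W\le z\le5M), \tag{17}$$
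$$S_f(M)-S_f(M-z)\le\beta z/4\qquad(W\le z<M). \tag{18}$$

*Proof of (17).* Up to count $6M$, Lemma 2 shows that nodes of depth $h$ have count $O(1)\le b/2$. So no node deeper than $h+1$ is added. Given the past, each addition is a forced node of depth $h+1$ with probability at most $2/b$.

The chance that at least $z/4$ of the first $z$ additions after count $M$ are of this kind is at most
$$2^z(2/b)^{z/4}. \tag{19}$$
The sum over $z\ge W$ is $o(1)$. At most $e_h$ additions have depth at most $h$. All the remaining additions have reward $1$, since $h+1$ is odd. Now (10) gives (17).

*The last visits before completion.* Consider a node of height $j$, where $2\le j\le j_0$. At offset $-b$, its children have nonpositive offsets summing to $-b$, since $e_j=0$. By Lemma 1(b), these differ by at most $1+3(j+b)/(4h)<2$, so they all equal $-1$.

The last $b$ visits up to count $M_j$ therefore complete one child each, in decreasing order of $S_i(M_{j-1}-1)$. By induction, they add nodes of height $0$. Let $p_j$ be the largest probability, over the two labels, that the very last node added is forced. Then $p_1\le1/b$ and $p_j\le bp_{j-1}$.

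For even $j$, call the node *bad* if its last $\lfloor b/2\rfloor$ visits add a forced node. If the last node of child $i$ has label $\xi_i$, then
$$S_i(M_{j-1}-1)=A_{j-1}+jx_i-1+\xi_i.$$
So the children with $x_i=\xi_i=0$ are completed last. A bad node must have at least $b/2-1$ children with $\xi_i=1$. If $p_{j-1}\le1/b$, this has probability at most $2^bb^{1-b/2}\le b^{-7}$. Then $p_j\le b^{-7}$, so the bound $1/b$ holds again at the next odd height.

By induction, nodes of each even height in $[2,j_0]$ are bad with probability at most $b^{-7}$, independently within a height. Note that $b^{h-j}\ge h^2$ implies $j\le j_0$. Hoeffding's inequality gives, with probability $1-o(1)$:

> For every even $j\ge2$ with $b^{h-j}\ge h^2$, at most $b^{h-j-6}$ nodes of height $j$ are bad.

*Proof of (18).* Let $\varepsilon>0$ be a small constant independent of $b$. There are three ranges of $z$.

1. Suppose $W\le z\le\varepsilon b^{h-1}$. Choose the largest even $j\ge2$ with $b^{h-j}\ge b^2z$, or $j=2$ if there is none. Then $h^2\le b^{h-j}\le b^4z$. By (12), at count $M-z$ the offsets at height $j$ are $O(1+\varepsilon b)$, so at most $b/2$ in absolute value. Every missing node of depth at most $h$ thus has depth exactly $h$. At most $b\cdot b^{h-j-6}\le z/b$ of them are forced.

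2. Suppose $\varepsilon b^{h-1}\le z\le(20/\beta)b^{h-1}$. By (12), each node of height $1$ lacks only children among its last $O(1)$ moves. By Hoeffding's inequality, with probability $1-o(1)$ these positions contain $O(b^{h-2})=O(z/b)$ forced nodes in total.

3. Suppose $z\ge(20/\beta)b^{h-1}$. The complete tree of depth $h$ has reward at most $M_{h-1}+b^{h-1}\le2M/b$. By (9), every curve therefore has $S(M)\le3M/b$, which is at most $\beta z/4$.

In the first two ranges, a node of depth $h$ has reward $1$ only if it is forced, and at most $e_h$ deeper nodes are present at count $M$. The left side of (18) is then at most $e_h+O(z/b)\le\beta z/4$.

### Step 5: Conclusion

The events in (16), (17) and (18) hold together with probability $1-O(b^{-2})-o(1)\ge1-1/b$. On this event, let $m_i$ be a count attaining the minimum in $X_i$. Then $S_i(m_i)\le2M/b+O(W)\le3M/b$.

By (13) and (16), condition (6) holds for $|y-M|\le W$. By (17), (18) and Lemma 6, every other $y\le6M$ has $I_f(y)\ge I_f(M)$, so (6) holds there too. Lemma 5 now proves Theorem 2. ∎

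## E On Fixed Exploration Constants

We prove Theorem 3. Fix $c>0$ and let $b\to\infty$. We apply Lemma 5 with $M=b^2+b+1$ and $N^*=\exp(b^2/(150c)^2)$. Its conditions on $\kappa$ hold, and $3bM\le4b^3$. Every selection by index uses $\kappa\ge c\sqrt{\log b}>4$.

Write $D_i(y)=y-S_i(y)$, which is nondecreasing, so that
$$I_i(y)=1-D_i(y)/y+\kappa/\sqrt y.$$
For $1\le y\le b+1$, a forced node has $D=0$. A choice node has $D=1$ until its forced child is added, and $D=2$ afterwards. We use two consequences of $\kappa>4$:

- For fixed $D\le2$, the index strictly decreases in $y$.
- A child of count $1\le y\le b+1$ has index at least $1+\kappa/(2\sqrt y)$, so no sibling of count above $4y$ is selected.

**The troughs.** Let $m_v$ be the count at which depth two below $v$ is completed. Before then, some child has count at most $b$. So no child with count at least $b+1$ and $D\ge2$ is selected. Only a forced child can go beyond count $b+1$. It has $D\le2$ and count at most $4b+1$ when $v$ reaches count $m_v$.

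By (2), a forced $v$ has $m_v=M$ and $S_v(M)=2b+1$. A choice node has $M\le m_v\le M+3b$ and $S_v(m_v)\le2b$. Hence every curve has $S(M)\le3M/b$, and $I_i(m_i)<I_f(M)$ for $i\ne f$. It remains to verify the two conditions of Lemma 6 for $f$.

**Counts from $M$ to $6M$.** The least visited child of $f$ has count in $[b+1,7b]$ and reward at least $b-1$, so its index is at least $1/8$. A child of count $\lfloor b^2/10\rfloor$ has index $o(1)$, so no child passes that count. By the second consequence above, all grandchildren of $f$ then have count at most $0.4b+1\le b/2$.

Every new node therefore has depth three, and is forced with conditional probability at most $2/b$. The sum of (19) over $z\ge1$ tends to zero as $b\to\infty$. So with probability $1-o(1)$, we have $S_f(M+z)-S_f(M)\ge z/2$ for all $z\le5M$.

**Counts below $M$.** Put $\kappa_0=\kappa(M/2)$, which tends to infinity and is $o(b)$. In Lemma 6 we have $\kappa_0/(2b)\le\lambda=o(1)$. If $M-z\le b$, then $\lambda z/2\ge\kappa_0b/4\ge S_f(M)$, as required.

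Otherwise $S_f(M)-S_f(M-z)$ is the number of children with $D=1$ at count $M-z$. Call these children *open*, and assume there is one.

Let $U(t)\sim\mathrm{Bin}(b,t/b)$ count the children of $f$ whose forced child lies among their last $t$ moves. The Chernoff bound $\Pr(U(t)\ge at)\le(e/a)^{at}$ shows that, with probability $1-o(1)$,
$$U(t)\le\kappa_0t/8\qquad(1\le t\le b).$$

Let $y$ be the least count of an open child, and put $t=b+1-y\ge1$. Every open child is counted by $U(t)$. By comparison with the open child of count $y$, no child has been selected at a count above $y$. Any child selected at count $y$ had $D=1$, so it too is counted by $U(t)$.

Thus every child lacks at least $t$ visits to reach count $b+1$, apart from at most $U(t)$ children that lack $t-1$. It follows that $z\ge bt-U(t)\ge bt/2$. The number of open children is therefore at most
$$\kappa_0t/8\le\kappa_0z/(4b)\le\lambda z/2.$$
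Lemma 6 gives (6), and Lemma 5 proves Theorem 3. ∎
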